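# A Fully Polynomial Approximation Scheme for the Metric Travelling Agent Problem with Success Probabilities Bounded Below

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent attempts a task at $n$ sites, which succeed independently with known probabilities, and goes home at the first success. The Travelling Agent Problem of Moizumi and Cybenko asks for the order of visits with least expected time. It is NP-hard, and their polynomial algorithms need latencies that are constant within and between a fixed number of subnetworks. We allow any latencies that obey the triangle inequality, symmetric or not. If every site succeeds with probability at least $p$, we find a tour within a factor $1+\varepsilon$ of optimal in deterministic time $(1/\varepsilon)^{O(1/p)}N^{O(1)}$, where $N$ is the input length. For fixed $p$ this is a fully polynomial approximation scheme. Under the Exponential Time Hypothesis, the exponent of $1/\varepsilon$ is optimal up to a constant factor.

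The scheme extends to any fixed number of agents. For fixed $p$ and $\varepsilon$, polynomial time suffices for any number of agents. We also answer the question that Moizumi and Cybenko left open about deadlines. With deadlines, minimizing expected time is strongly NP-hard even for constant latencies, so it has no pseudo-polynomial algorithm unless P = NP.

## 1 Introduction

A driver needs a spare part and has a list of garages that might stock it. She knows the chance of finding it at each garage, how long each takes to check its shelves, and all the driving times. Some garages are around the corner and some are in other cities. One-way streets make the driving times asymmetric. She will go home as soon as she has the part. In what order should she try them?

Moizumi and Cybenko [MC] posed this question for mobile software agents searching a network for information. They proved it NP-hard, solved it by sorting when all latencies are equal, and gave a dynamic program that is exponential in the number of subnetworks. For other networks they suggested approximating the latencies by constants, which carries no general guarantee. They proposed the extension to several agents, restricted cases of which appear in [M]. They also asked whether expected time can be minimized under deadlines, even in pseudo-polynomial time.

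The polynomial-time guarantees that we know for general networks are constant factors, in closely related models. Li and Liu [LL] give one for sites that are Markov chains. Harris, Nagarajan and Tan [HNT] obtain the factor 9.5 when sites are tested in batches at the cost of a route through each batch. Muralidharan and Mostofi [MM] develop planners for a robotic version. If exactly one site holds the item, the question becomes the minimum latency problem. That problem has approximation schemes on trees and in the plane [S]. Unless P = NP, it has none in general metrics [BCC] and no fully polynomial one even in the plane [SD].

We show that independence changes the situation. Once the success probabilities are bounded below, no structure beyond the triangle inequality is needed. We state the problem for $m\le n$ agents, and $m=1$ is the problem of [MC].

> **The Travelling Agent Problem (TAP).** There are sites $1,\dots,n$ and a home $0$. An attempt at site $v$ takes integer time $t_v\ge1$ and succeeds with rational probability $p_v$, independently of the other sites. Moving from $u$ to $v$ takes integer time $l_{uv}\ge0$, with $l_{uu}=0$. The sites are divided into $m$ ordered lists, one per agent. All agents leave home at time $0$. Each follows its list and returns at its first success or at the end of the list. The task is complete when a successful agent first gets home or, if all sites fail, when all agents are home. Minimize the expected completion time.

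Three remarks explain the scope of the results.

- Our running time is governed by the *horizon* $h=h(\varepsilon)$. This is the least $h\le n$ such that any $h$ sites all fail with probability at most $\varepsilon$, and it is $n$ if there is no such number. If every $p_v\ge p$, then $h\le\lceil\ln(1/\varepsilon)/p\rceil$. For one agent the running time is $2^{O(h)}(N/\varepsilon)^{O(1)}$.
- Optimizing only the first $h$ visits does not work. Put site $j$ at distance $2^j$ from home in a star, with $p_j=1/2$ and $t_j=1$. Every site then contributes about equally to the optimal cost.
- Truncation and colour coding [AYZ] do give a simple scheme when the times have a bounded range, but its running time contains that range raised to the power $O(1/p)$. The main work below is to remove both the range and $n$ from the base of this power.

Section 2 gives the lower bounds and then the approximation scheme. Section 3 treats deadlines, and Section 4 concludes.

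## 2 The Travelling Agent Problem

As in [MC], latencies are taken to be shortest travel times.

**Assumption 1** *For all $u,v,w\in\{0,\dots,n\}$ we have $l_{uw}\le l_{uv}+l_{vw}$.*

Write $q_v=1-p_v$ and $q(Y)=\prod_{v\in Y}q_v$. Put $t_0=0$, $c(u,u)=0$, and
$$c(u,v)=l_{uv}+t_v+l_{v0}-l_{u0}\qquad(u\ne v).$$
This is the delay in getting home caused by trying $v$ after $u$. Assumption 1 gives $c(u,v)\ge t_v$ for $u\neq v$, and
$$c(u,w)\le c(u,v)+c(v,w),\qquad c(u,w)\le c(0,w).\tag{1}$$
The second inequality is the case $v=0$ of the first, because $c(u,0)=0$.

A *path* is a sequence $v_1,\dots,v_j$ of distinct sites. Its *length* is $c(0,v_1)+c(v_1,v_2)+\dots+c(v_{j-1},v_j)$. By (1), deleting sites does not lengthen a path, and the length of a concatenation is at most the sum of the lengths.

The *report time* $R(v)$ is the time at which the agent assigned to $v$ would get home if it returned right after trying $v$. With $R(0)=0$, it satisfies $R(v)=R(u)+c(u,v)$, where $u$ is the predecessor of $v$ on its list, or home if $v$ is first. The completion time is the least report time of a site that would succeed. If there is no such site, it is $R_{\max}=\max_vR(v)$. Its expectation is therefore
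$$C=\int_0^\infty S(\tau)\,d\tau,\qquad 
S(\tau)=\begin{cases}q(\{v:R(v)<\tau\})&\text{if }\tau\le R_{\max},\\0&\text{otherwise.}\end{cases}\tag{2}$$

It is convenient to allow waiting. A *schedule* consists of the lists and any numbers satisfying $R(v)\ge R(u)+c(u,v)$ along them, and its cost is (2). Lowering these numbers to equality never increases the completion time. So the least cost of a schedule is the TAP optimum, denoted OPT.

We first record what running time can be hoped for. ETH is the Exponential Time Hypothesis [IPZ], and Gap-ETH is its gap version [D, MR].

**Theorem 1** *Consider one agent, symmetric latencies in $\{1,2\}$, $t_v=1$ and $p_v=p$ for all sites.*

*(a) Under ETH there is an absolute constant $\alpha>0$ such that, for every fixed rational $p\in(0,1/2]$, no approximation scheme runs in time $(1/\varepsilon)^{\alpha/p}N^{O(1)}$.*

*(b) Under Gap-ETH there is a fixed $\varepsilon>0$ such that, with $p$ part of the input, no $(1+\varepsilon)$-approximation runs in time $2^{o(1/p)}N^{O(1)}$.*

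**Proof.** (a) Under ETH there is $\alpha>0$ such that Hamiltonian Path on $n$ vertices cannot be decided in time $4^{\alpha n}n^{O(1)}$ [IPZ]. Given a graph, use latency 1 on its edges and to and from home, and latency 2 elsewhere. The tour $v_1,\dots,v_n$ costs
$$C_0+\sum_{j:\ v_jv_{j+1}\text{ is not an edge}}(1-p)^j,\qquad C_0=3+2\sum_{j=1}^{n-1}(1-p)^j\le 3/p .$$
For $\varepsilon=p(1-p)^n/3$, a $(1+\varepsilon)$-approximate tour is thus a Hamiltonian path whenever one exists. Since $1-p\ge4^{-p}$, we have $(1/\varepsilon)^{\alpha/p}=O(4^{\alpha n})$ for fixed $p$.

(b) The gap-preserving reductions of [PY91, PY93] turn a sparse 3-SAT formula into a travelling salesman instance with distances 1 and 2 and linearly many cities. Under Gap-ETH there is therefore a rational $\beta\in(0,1)$ such that these instances cannot be approximated within $1+\beta$ in time $2^{o(n)}$.

Given $n+1$ cities, make one of them home, and put $\varepsilon=\beta/6$ and $p=\varepsilon/n$. A salesman tour of length $\Lambda\ge n$ has expected time between $(1-\varepsilon)(\Lambda+n)$ and $\Lambda+n$. If $\Lambda^*$ is the least length, a $(1+\varepsilon)$-approximate TAP tour satisfies $\Lambda+n\le(1+3\varepsilon)(\Lambda^*+n)$. Hence $\Lambda\le(1+\beta)\Lambda^*$. Q.E.D.

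### 2.1 Arbitrary Latencies

**Theorem 2** *Under Assumption 1, for $0<\varepsilon\le1/2$, a solution of the $m$-agent TAP with cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time*
$$(2m)^{O(h)}\,(N/\varepsilon)^{O(m)},\qquad h=h(\varepsilon).$$
*In particular, if $m$ is fixed and every $p_v\ge p$, the time is $(1/\varepsilon)^{O(1/p)}N^{O(1)}$.*

**Outline of the proof.** The exact dynamic program is exponential because it must remember which sites have been tried. We divide the sites into levels, so that all sites up to a given level can be tried in one *sweep* of small expected duration. We show that a near-optimal solution needs to name only a few sites of each level, and only in four levels at any moment. Sweeps account for all other sites. Colour coding then keeps the named sites distinct without recording their identities.

**Proof.** Set
$$J=\lceil50/\varepsilon\rceil\ge100,\qquad\delta=\frac1{mJ^2},\qquad B=(mJ)^4,\qquad\eta=B^{-2},\qquad\gamma=1+\frac1{J(n+1)} .$$
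A set $Y$ with $q(Y)>\varepsilon^j$, for an integer $j\ge 1$, has at most $jh$ sites. So a set built by adding sites only while its $q$-value exceeds $\eta$ has at most
$$k=\min\Big\{n,\ 1+h\Big\lceil\frac{\ln(1/\eta)}{\ln(1/\varepsilon)}\Big\rceil\Big\}=O(h\log 2m)$$
sites.

We use one known tool [AYZ, NSS]. In time $2^{O(k)}n^{O(1)}$ one can construct a family $\Phi$ of maps from the sites to $k$ colours, such that every set of at most $k$ sites is coloured injectively by some member of $\Phi$.

**Step 1: Rounding.** Round each nonzero $q_v$ down to an integer power of $\gamma$. This lowers the cost of any schedule by a factor of at most $\gamma^n$, and it preserves the size bound $k$. The products $q(Y)$ now take only $(NJ)^{O(1)}$ values. We work with the rounded instance until the end of the proof.

Take an optimal schedule without waiting, and number its sites $v_1,\dots,v_n$ by report time. Let $R'(v_j)$ be the least power of $\gamma$ that is at least $\gamma^jR(v_j)$. For $i<j$,
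$$R'(v_j)-R'(v_i)>\gamma^j\big(R(v_j)-R(v_i)\big)\ge R(v_j)-R(v_i).$$
So $R'$ is a schedule with distinct report times. We call it the *reference schedule*. Its cost $C^*$ is at most $\gamma^{n+1}\mathrm{OPT}$.

Its report times lie in $[1,H]$, where $H=2\sum_vc(0,v)$. The *grid* consists of $0$ and the powers of $\gamma$ and of $B$ in $[1,H]$. It has $(NJ)^{O(1)}$ points.

**Step 2: Levels.** Initially all sites are unassigned. For $a=1,2,\dots$ do the following as long as possible. Find a nonempty path $Y$ of unassigned sites, of length at most $B^a$, such that either $q(Y)\le1-\delta$ or $Y$ contains every unassigned site. Call $Y$ a *bundle* and give its sites *level* $a$.

Let $A$ be the level at which the last site is assigned, so that $A\le1+\log_BH$. Write $L_b$ for the set of sites of level $b$, and $Z_a=\bigcup_{b\le a}L_b$. Both are empty for indices at most $0$. Every bundle except possibly the last has $q(Y)\le1-\delta$.

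If a qualifying path exists, its shortest qualifying prefix has at most $k$ sites. To find one, try each map in $\Phi$. By dynamic programming, compute the shortest injectively coloured path of unassigned sites for each colour set, last site and value of $q(Y)$. The levels are thus computed in time $2^{O(k)}(NJ)^{O(1)}$.

**Assertion 1.** *A site $v$ of level $b$ has $c(0,v)\le B^b$. Moreover, in every schedule:*

*(i) for each integer $a\ge0$, the set $\{v\notin Z_a:R(v)<B^a\}$ has $q$-value at least $1-J^{-2}$;*

*(ii) $R_{\max}\ge B^{A-1}/m$.*

The first claim follows by deleting the other sites from the bundle of $v$.

The set in (i) is empty if $a=0$ or $a\ge A$. Otherwise, its part on any one list is a path of length less than $B^a$ whose sites were still unassigned when level $a$ ended. That part has $q$-value above $1-\delta$. The whole set therefore has $q$-value at least $(1-\delta)^m\ge1-J^{-2}$.

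Claim (ii) is trivial for $A=1$. For $A>1$, concatenating the lists and deleting $Z_{A-1}$ gives a path through all of $L_A$ of length at most $mR_{\max}$. This path was not available at level $A-1$, so its length exceeds $B^{A-1}$. This proves Assertion 1.

**Step 3: Plans.** A *plan* is a sequence of moves acting on the following data:

- a *clock* $\tau$ on the grid, initially $0$;
- for each agent $i$, a position $u_i$ and a time $\tau_i$, both initially $0$;
- a set $X$ of *credited* sites, initially empty;
- for each level $b$, a set $I_b\subseteq X\cap L_b$ of *named* sites, initially empty.

The *epoch* $e$ is the least $e\in\{1,\dots,A-1\}$ with $\tau<B^e$, or $A$ if there is none. The levels $e-1$, $e$, $A-1$ and $A$ are *open*. Put
$$s_a=\frac{2B^{a+1}}{mJ}.$$
There are four kinds of move. In each, $Q$ denotes $q(X)$ just before the move.

1. **Tick.** Advance the clock to the next grid point $\tau'$. The charge is $Q(\tau'-\tau)$.
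2. **Go$(i,v)$**, allowed for a site $v$ if $\tau\ge\tau_i+c(u_i,v)$. Set $u_i=v$ and $\tau_i=\tau$. There is no charge. If $v\notin X$, its level $b$ is open and $q(I_b)>\eta$, the move may also *name* $v$, which adds it to $I_b$ and $X$.
3. **Sweep$(i,a)$**, allowed for $e-2\le a\le A$. Add $Z_a$ to $X$. The charge is $Q\big(s_a+c(0,u_i)+\tau-\tau_i\big)$.
4. **Finish**, allowed if $L_{A-1}\cup L_A\subseteq X$. The charge is $Qs_{A-2}$. This is the last move of every plan.

At all times $|I_b|\le k$, and $X\cap L_b$ is either $I_b$ or all of $L_b$.

**Assertion 2.** *Every plan can be converted, in time polynomial in its size and $N/\varepsilon$, into a schedule whose cost is at most its total charge.*

We first justify the price $s_a$. Let $w_1,w_2,\dots$ list $Z_a\setminus X$ in the order in which the sites were put into bundles, and let $w_0=0$. Call this the *sweep path*. We claim that
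$$\sum_jc(w_{j-1},w_j)\,q(\{w_1,\dots,w_{j-1}\})\le s_a.\tag{3}$$

Fix a level $b\le a$ that is not contained in $X$. By (1), what remains of any of its bundles adds at most $B^b$ to the length of the path. Call a bundle $Y$ of this level *weak* if $q(Y\setminus I_b)>1-\delta/2$. Unless it is the last bundle of all, a weak bundle satisfies
$$q(Y\cap I_b)\le\frac{1-\delta}{1-\delta/2}\le1-\delta/2 .$$
The set $I_b$ without its most recently named site has $q$-value above $\eta$. So there are at most $2+(2/\delta)\ln(1/\eta)$ weak bundles.

Each of the other bundles multiplies the $q$-factor in (3) by at most $1-\delta/2$, so together they contribute at most $(2/\delta)B^b$. Level $b$ therefore contributes at most
$$B^b\big(2+2mJ^2(1+8\ln(mJ))\big)\le m^2J^3B^b,$$
using $1+8\ln x\le0.4x$ for $x\ge100$. The sum over $b\le a$ is at most $2m^2J^3B^a\le s_a$. This proves (3).

Now execute the plan with a *real time* $\theta$, initially $0$, allowing repeated sites on the lists for the moment.

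- A tick advances $\theta$ by the same amount as $\tau$.
- Go$(i,v)$ appends $v$ to list $i$ with report time $\theta$.
- Sweep$(i,a)$ appends the sweep path to list $i$. Each of its sites gets report time $\theta$ plus the length of the path up to that site. Then $\theta$ advances by the length of the path, followed by a pause of $c(0,u_i)+\tau-\tau_i$.
- Finish does the same for agent 1 and $a=A-2$, without the pause.

Let $x_i$ be the last entry of list $i$ and $\theta_i\le\theta$ its report time, both $0$ for an empty list. We show that between moves, for every agent $i$ and site $v$,
$$\theta_i+c(x_i,v)\le(\theta-\tau)+\tau_i+c(u_i,v).\tag{4}$$
This holds initially, and it holds with equality for agent $i$ after a Go move of that agent. After a sweep by agent $i$, it follows from the pause and from $c(x_i,v)\le c(0,u_i)+c(u_i,v)$. All other moves preserve it, because $\theta-\tau$ never decreases.

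By (4), an allowed move Go$(i,v)$ has $\theta\ge\theta_i+c(x_i,v)$, as a schedule requires. The entries of a sweep path meet the same requirement by (1). After Finish, every site is on some list. Keep an earliest occurrence of each site and delete the others. By (1), the result is a schedule.

Between moves, every credited site has report time at most $\theta$. So the integrand of (2) is at most $Q$ during a tick or a pause. By (3), its integral during a sweep path is at most $Qs_a$. It vanishes after Finish. This proves Assertion 2.

**Step 4: A cheap plan exists.** Put $\kappa=(1-2/J)^{-1}$.

**Assertion 3.** *Some plan has total charge at most $\kappa(1+24/J)\,C^*$.*

In this step, $R$ and $S$ belong to the reference schedule. Let $W_a=B^aS(B^a)$. The function $S$ is nonincreasing and the intervals $(B^a/2,B^a]$ are disjoint, so
$$\sum_{a\ge0}W_a\le2C^*.\tag{5}$$
Choose a residue $r$ modulo $J$ for which the sum of $W_{e-1}$ over $e\ge1$ with $e\equiv r$ is at most $2C^*/J$.

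Let the clock tick from $0$ to $R_{\max}$. Whenever it reaches $B^{e-1}$ with $1\le e\le A$ and $e\equiv r\pmod J$, first perform Sweep$(1,e-2)$. Call this a *periodic* sweep.

Whenever the clock reaches a report time $R(v)$, perform Go$(i,v)$, where $i$ is the agent of $v$ in the reference schedule. This is allowed because sweeps change neither $u_i$ nor $\tau_i$. If $v$ is already credited, do nothing more. Otherwise let $b$ be its level and $e$ the current epoch. Exactly one of four cases holds.

- Level $b$ is open and $q(I_b)>\eta$. Name $v$.
- Level $b$ is open and $q(I_b)\le\eta$. Perform Sweep$(i,b)$, an *overflow* sweep.
- We have $b\le e-2$. Perform Sweep$(i,e-2)$, a *late* sweep.
- We have $e<b<A-1$. Leave $v$ uncredited and call it *early*.

After the last site has been processed, Finish. This is allowed because levels $A-1$ and $A$ are always open, so all their sites have been credited.

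*The loss from early sites.* At any moment, let $E$ be the set of processed sites that are not credited, and let $e$ be the epoch. Every site of $E$ is early. Those of level above $e$ have report time below $B^e$. Those of a level $b\le e$ have report time below $B^{b-1}$.

No site of $E$ has level below $e-J-1$. Indeed, some $e_0$ with $e-J\le e_0<e$ is congruent to $r$, and $Z_{e_0-2}$ is empty or has already been swept. So $E$ is covered by $J+3$ sets of the kind in Assertion 1(i), and
$$q(E)\ge(1-J^{-2})^{J+3}\ge1-2/J.$$
Consequently, at all times,
$$Q\le\kappa\,q(\text{processed sites})\le\kappa S(\tau).\tag{6}$$

*Ticks.* During a tick from $\tau$ to $\tau'$, the function $S$ equals $q(\text{processed sites})$ on $(\tau,\tau']$. By (6), the ticks are charged at most $\kappa C^*$ in total.

*Periodic sweeps.* By (1) we have $c(0,u_1)\le\tau_1$. So the periodic sweep of epoch $e$ is charged at most
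$$\kappa S(B^{e-1})(s_{e-2}+B^{e-1})\le2\kappa W_{e-1}.$$
By the choice of $r$, the total is at most $4\kappa C^*/J$.

*Late sweeps.* Each epoch $e$ has at most one, since it credits all of $Z_{e-2}$. When it occurs, $\tau_i=\tau\ge B^{e-1}$ and $c(0,u_i)\le B^{e-2}$. Its charge is at most
$$\kappa S(B^{e-1})(s_{e-2}+B^{e-2})\le3\kappa W_{e-1}/J.$$
By (5), the total is at most $6\kappa C^*/J$.

*Overflow sweeps.* Each level $b$ causes at most one. When it occurs, $q(I_b)\le\eta$ and all sites of $I_b$ have report time below $\tau$. By Assertion 1(i), those with report time below $B^{b-1}$ have joint $q$-value at least $1/2$. The others therefore have joint $q$-value at most $2\eta<1$. It follows that $\tau>B^{b-1}$ and $S(\tau)\le2\eta S(B^{b-1})$. The charge is at most
$$2\kappa\eta\,S(B^{b-1})(s_b+B^b)\le2\kappa B^{-2}S(B^{b-1})\cdot\frac{3B^{b+1}}J=\frac{6\kappa W_{b-1}}J .$$
By (5), the total is at most $12\kappa C^*/J$.

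*Finish.* Assertion 1(ii) gives $s_{A-2}\le2R_{\max}/J$. Since $R_{\max}S(R_{\max})\le C^*$, the charge is at most $2\kappa C^*/J$.

Adding these five bounds proves Assertion 3.

**Step 5: Finding a cheapest plan.** We solve a shortest path problem whose states record:

- the clock and the $m$ pairs $(u_i,\tau_i)$;
- the highest level $\sigma$ swept so far, initially $0$;
- the value $z=q(X\cap Z_{e-2})$;
- for each open level $b$, a map $\varphi_b\in\Phi$, the colour set $\varphi_b(I_b)$ and the value $q(I_b)$.

The map $\varphi_b$ is chosen freely when level $b$ opens. A site $v$ of an open level $b$ may be named only if $b>\sigma$, $q(I_b)>\eta$ and $\varphi_b(v)\notin\varphi_b(I_b)$. These conditions imply $v\notin X$.

For $b\ge e-1$, the set $X\cap L_b$ is $L_b$ if $b\le\sigma$. Otherwise it is $I_b$ if $b$ is open, and it is empty if $b$ is not open. So the state determines $Q$, and hence the charge of every move.

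The state also determines the effect of every move. Naming updates $\varphi_b(I_b)$ and $q(I_b)$. Sweep$(i,a)$ replaces $\sigma$ by $\max(\sigma,a)$ and sets $z=q(Z_{e-2})$, which is correct because $a\ge e-2$. A tick into epoch $e+1$ multiplies $z$ by $q(X\cap L_{e-1})$, discards the record of level $e-1$, and opens level $e+1$ if it is not yet open. Finish is allowed exactly when each $b\in\{A-1,A\}$ has $b\le\sigma$ or $|\varphi_b(I_b)|=|L_b|$.

Every path from an initial state to Finish is thus a plan with the same charge. Conversely, every plan gives such a path: for each level $b$, choose a map $\varphi_b$ that is injective on the final set $I_b$.

There are $2^{O(k)}(NJ)^{O(m)}$ states and transitions, and the charges are nonnegative rationals of polynomial length. A cheapest plan is therefore found within the stated time. By Assertions 2 and 3 and Step 1, the resulting schedule has cost, in the original instance, at most
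$$\gamma^{2n+1}\kappa(1+24/J)\,\mathrm{OPT}\le\exp(29/J)\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.$$
Q.E.D.

### 2.2 The Many Agent Case

The running time in Theorem 2 is exponential in the number of agents. Once that number reaches the horizon, however, sorting is enough.

**Theorem 3** *Under Assumption 1, let $0<\varepsilon\le1/2$ and $m\ge h(\varepsilon)$. Sort the sites by increasing $c(0,v)$ and deal them to the agents in rotation. The cost is at most $\mathrm{OPT}/(1-\varepsilon)$. Consequently, if every $p_v\ge p$ for a fixed $p>0$, the TAP has a polynomial-time approximation scheme with $m$ part of the input.*

**Proof.** Number the sites in sorted order. Put $d_j=c(0,j)$, with $d_j=0$ for $j\le0$. Let $K$ be the first site in this order that would succeed, or $n$ if there is none. Every schedule has completion time at least $d_K$.

By (1), the rotation gives site $j$ a report time of at most $\sum_{s\ge0}d_{j-sm}$. This bound is nondecreasing in $j$, so the completion time is at most $\sum_{s\ge0}d_{K-sm}$.

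For $i,s\ge1$ we have $\Pr(K\ge i+sm)\le\varepsilon^s\Pr(K\ge i)$. Indeed, the left side is zero if $i+sm>n$, and otherwise it requires $sm\ge sh$ further failures. Hence
$$\mathbb E\,d_{K-sm}=\sum_{i=1}^n(d_i-d_{i-1})\Pr(K\ge i+sm)\le\varepsilon^s\,\mathbb E\,d_K\le\varepsilon^s\,\mathrm{OPT}.$$
Summing over $s\ge0$ proves the first claim. If $m<h\le\lceil\ln(1/\varepsilon)/p\rceil$, then Theorem 2 runs in polynomial time for fixed $p$ and $\varepsilon$. Q.E.D.

### 2.3 Extensions and Discussion

For one agent, Theorem 1(a) shows that the exponent $O(1/p)$ in Theorem 2 has the right order under ETH. For fixed $\varepsilon$, the running time is $2^{O(1/p)}N^{O(1)}$. This stays polynomial for probabilities as small as $1/\log N$, and Theorem 1(b) matches it under Gap-ETH.

The lower bound $\mathbb E\,d_K$ in Theorem 3 does not depend on the number of agents. So in any network satisfying Assumption 1, $h(\varepsilon)$ agents come within a factor $1/(1-\varepsilon)$ of sending a separate agent to every site.

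Tours of geometrically increasing length are standard in minimum latency algorithms [BCC]. The periodic sweeps adapt the shifted returns to the origin used by Sitters [S]. Optimizing everything between two such returns at once would involve about $1/\varepsilon$ scales and take time exponential in $1/\varepsilon$. The late and overflow sweeps reduce the memory to four levels, and this makes the scheme fully polynomial.

## 3 The Travelling Agent Problem with Deadlines

We now turn to the deadline model of [MC].

**Assumption 2** *There is one agent and all latencies are equal. Each site has a deadline by which an attempt there must end, and there is a deadline for getting home.*

A tour that meets its deadlines and has the greatest success probability can be found in pseudo-polynomial time [MC]. The open question is whether its expected time can be minimized as well.

In the instances below, $0<p_v<1$ and some tour visits every site on time. The tours of greatest success probability are then exactly the feasible orders of all the sites. So the result applies whether the set of sites is given or has to be chosen. The construction is the familiar use of jobs with deadlines as separators in scheduling reductions [LRB, GJ].

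**Theorem 4** *Under Assumption 2, consider minimizing expected time among the feasible tours of greatest success probability.*

*(a) The problem is strongly NP-hard. It has no pseudo-polynomial algorithm unless P = NP.*

*(b) With times written in binary, it is NP-hard to approximate within $2^{n^d}$ for every fixed integer $d\ge1$, even if every $p_v\ge1/2$.*

**Proof.** We reduce from 3-Partition, which is NP-complete with its numbers written in unary [GJ]. The input is $3g$ integers $x_j\in(U/4,U/2)$ with sum $gU$. The question is whether they can be split into $g$ groups of sum $U$.

Take all latencies to be zero. Create an *item* site of time $x_j$ for each $j$. Create *barrier* sites $1,\dots,g$ with times $M_i>gU$, chosen below. Barrier $i$ has deadline $iU+M_1+\dots+M_i$. The items and home have deadline $P$, the total time of all sites.

In a feasible order the barriers appear in the order $1,\dots,g$. Indeed, if barriers $1,\dots,i-1$ come first and a higher one precedes barrier $i$, then barrier $i$ misses its deadline. Let $y_i$ be the total time of the items before barrier $i$. An order with the barriers in sequence is feasible exactly when $y_i\le iU$ for all $i$. Equality for all $i$ is attainable exactly when the 3-Partition instance has a solution.

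(a) Put $M_i=M=gU+1$ and $\beta=1/(4P^3)$. Give item $j$ success probability $\beta x_j$, and give each barrier success probability $\beta^2$. All numerators, denominators and times are polynomially bounded.

If the success probabilities of a set $Y$ sum to $\pi$, then $1-\pi\le q(Y)\le1-\pi+\pi^2/2$. So if the items in $Y$ have total time $y$, then $|q(Y)-(1-\beta y)|\le\beta^2P^2$. The expected time of a feasible order is therefore within $\beta^2P^3=\beta/4$ of
$$P-\beta\sum_{j<j'}x_jx_{j'}-\beta M\sum_iy_i .$$
Only the last term depends on the order. An optimal order thus maximizes the integer $\sum_iy_i$, and this decides the instance.

(b) Here $n=4g$. Put $\lambda=n^d+g$. Give item $j$ failure probability $2^{-\lambda x_j}$, give each barrier failure probability $1/2$, and put $M_i=gU\,2^{\,i+\lambda iU}$. All numbers have polynomial length.

Barrier $i$ contributes
$$M_i\,2^{-(i-1)}2^{-\lambda y_i}=2gU\cdot2^{\lambda(iU-y_i)}$$
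to the expected time, and the items contribute at most $gU$ in total. If a partition exists, the optimum is at most $(2g+1)gU$. Otherwise every feasible order costs at least $2^{\lambda+1}gU$. The ratio of these bounds exceeds $2^{n^d}$. Q.E.D.

## 4 Conclusion

When success probabilities are bounded below, the Travelling Agent Problem has a fully polynomial approximation scheme on every network obeying the triangle inequality. This holds for any fixed number of agents. For one agent, the dependence of the exponent on the least success probability is optimal up to a constant factor under ETH. Hard deadlines behave very differently. Unless P = NP, they rule out both exact pseudo-polynomial algorithms and polynomial-time constant-factor approximations, even with constant latencies.

Two questions remain. We do not know whether a fully polynomial scheme exists for fixed $p$ when the number of agents is part of the input. Theorem 4 also leaves open whether the deadline problem can be approximated within $1+\varepsilon$ in pseudo-polynomial time for fixed $\varepsilon$.
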